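# The Exchange Rate Between Memory and Oracle Calls in Nonconvex-Quadratic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for bilevel optimization with a quadratic lower level charge $\sqrt\kappa$ oracle calls for every outer step, although the lower-level Hessian never changes. We determine how much of this cost memory can remove. Suppose an algorithm keeps $b$ bits per entry of the $n\times m$ Jacobian of the lower-level solution. For $n\ge\kappa m$, and under mild size conditions, the complexity of finding an $\epsilon$-stationary point is
$$\kappa^{2}\epsilon^{-2}\big(1+2^{-b}\sqrt\kappa\big),$$
up to a factor $O(\log\log\kappa)$. Thus each extra bit per entry halves the cost of the inner loop, and no use of memory achieves a better rate. The lower bound covers all randomized algorithms and rests on a strong direct product theorem for linear systems. The upper bound is attained by implicit differentiation with a quantized Jacobian.

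## 1 Introduction

We consider the bilevel problem
$$\min_{x\in\mathbb R^m}H(x):=f(x;y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x;y),$$
where $f$ is smooth and possibly nonconvex, and $g$ is a quadratic that is strongly convex in $y$ with condition number $\kappa$.

Ji (2025) proved an $\Omega(\kappa^{3/2}\epsilon^{-2})$ lower bound for zero-respecting methods, and proposed the quadratic lower level as the case to settle first. Chen, Ji and Zhang (2026) raised the bound to $\Omega(\kappa^{5/2}\epsilon^{-2})$ for deterministic methods and matched it up to logarithms. When dimension and memory are unrestricted, the exponent can therefore go no higher.

Ji's instance raises a further question. Its lower-level Hessian consists of copies of one tridiagonal block, and the algorithm pays $\sqrt\kappa$ calls to cross each copy. Every outer step uses a new copy, so the dimension is as large as the lower bound itself. In smaller dimension the same systems recur. Since $y^*(x)=Wx$ for a fixed matrix $W$, an algorithm could store $W$, a sketch of it, recycled Krylov vectors, or a preconditioner. How many oracle calls is a stored bit worth?

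Write $T_\epsilon=\kappa^2L_f\Delta/\epsilon^2$, where $L_f$ is the smoothness of $f$ and $\Delta$ is the initial gap. Our contributions are as follows.

- **Lower bound.** Let $m$ be at least polylogarithmic and $n\ge\kappa m$. Every randomized algorithm with $bmn$ bits of memory needs $\Omega\big(T_\epsilon(1+2^{-b}\sqrt\kappa/\ln(b+6))\big)$ calls.
- **Upper bound.** After a one-time cost of $\widetilde O(m\sqrt\kappa)$ calls, $O(T_\epsilon(1+2^{-b}\sqrt\kappa))$ calls suffice with the same memory.
- **Implications.** With $b=\theta\log_2\kappa$, the optimal exponent of $\kappa$ is $\max\{2,\,5/2-\theta\}$. Any constant number of bits per entry leaves the full $\kappa^{5/2}\epsilon^{-2}$ cost. Removing the inner loop takes $(\frac12+o(1))\,mn\log_2\kappa$ bits as $\kappa\to\infty$, and the constant $\frac12$ is sharp.

## 2 Related Works

**Upper bound analysis.** Approximate implicit differentiation with warm starts is analyzed by Ji, Yang and Liang (2021) and Arbel and Mairal (2022). Our algorithm adds a quantized Jacobian to this scheme. It uses the Jacobian in a residual correction of the kind studied by Pierce and Giles (2000).

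**Lower bound analysis.** The bounds of Ji (2025) and Chen, Ji and Zhang (2026) build on Carmon et al. (2020) and Li et al. (2021). We borrow their idea of placing a nonconvex chain on a lower-level variable that magnifies $x$. Later work treats stochastic oracles (Gu, Wu and Yang, 2026; Pan and Yang, 2026). None of these results restricts memory.

Stationarity in low dimension is studied by Bubeck and Mikulincer (2020), and the single-level $\Omega(\epsilon^{-2})$ bound is now known in dimension seven (arXiv:2612.39689). We build a separate low-dimensional chain because each of our links must be locked by a lower-level solve.

**Memory and matrix–vector products.** We use the memory model of Woodworth and Srebro (2019). Tradeoffs in this model are known for nonsmooth convex problems (Marsden et al., 2022; Menart, Nikolov and Shamir, 2026). Cutting a run into windows and enumerating memory states is the method of Borodin and Cook (1982).

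Braverman et al. (2020) showed that a Wishart matrix retains a Wishart part after adaptive products. We use an analogous property for products with its inverse. Dereziński, Epperly and Meyer (2026) proved that solving one positive definite system to accuracy $\delta$ takes $\Omega(\sqrt\kappa\log(1/\delta))$ products. Our argument needs many systems at once, with a nearly exact exponent in the success probability.

## 3 Preliminaries

**Notations.** Norms are Euclidean or spectral, $e_i$ is a standard basis vector, and $[k]=\{1,\dots,k\}$. The orthogonal projection onto $E$ is $\Pi_E$. The letters $c,C$ denote positive numerical constants that may change between lines.

### 3.1 Function Class

**Definition 1.** The class $\mathcal Q_{m,n}(L_f,L_g,\mu,C_f,\Delta)$ consists of the pairs $\{f,g\}$ on $\mathbb R^m\times\mathbb R^n$ such that:

1. $f$ is $L_f$-smooth and $\|\nabla_yf\|\le C_f$;
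2. $g(x;y)=\frac12y^\top Ay-y^\top Bx$ is $L_g$-smooth and $A\succeq\mu I$;
3. $H(0)-\inf H\le\Delta$.

Put $\kappa=L_g/\mu$ and $W=A^{-1}B$. Then $y^*(x)=Wx$, $\|W\|\le\kappa$, and $H$ is $4\kappa^2L_f$-smooth.

### 3.2 Algorithm Class

**Definition 2.** An $S$-bit algorithm has a state in $\{0,1\}^S$, initially zero, and free access to a random seed and the step number. At each step it chooses a query $(x,y)$ from these data and receives the exact values of $f,\nabla f,g,\nabla g$ there. It then uses the answer to update its state. The output is a function of the seed and the final state. All these maps are arbitrary measurable maps.

Let $N_\epsilon(S)$ be the least number of calls with which an $S$-bit algorithm finds $x$ with $\|\nabla H(x)\|\le\epsilon$, with probability at least $2/3$ on every instance in the class. Throughout, $b=S/(mn)$.

## 4 Lower Bounds under Limited Memory

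### 4.1 Techniques for the Construction

We replace the tridiagonal block by the inverse of a Wishart matrix. For a $d$-dimensional space $E$ and an integer $a\ge0$, let $\mathcal W(E,a)$ be the law of $XX^\top$, where $X$ has $d+a$ independent standard Gaussian columns in $E$. Let
$$M=\Sigma/p,\qquad \Sigma\sim\mathcal W(\mathbb R^p,a).\tag{1}$$

**Lemma 1.** If $r\ge1$ and $a=\lceil p/r\rceil$, then $\frac1{36r^2}I\preceq M\preceq9I$ with probability at least $1-2e^{-p/(72r^2)}$.

**Definition 3 (Column game).** A player adaptively makes moves of two kinds.

- In a *product*, it chooses $v$ and receives $M^{-1}v$.
- In a *guess*, it chooses an unused index $i\in[k]$ and a vector $\hat w$, and then receives $Me_i$. The guess is correct if $\|\hat w-Me_i\|\le\delta$.

The player wins if it makes $k$ correct guesses using at most $Q$ products.

**Theorem 4.1 (Strong direct product theorem).** Let $0<\delta\le1/8$, $\eta\le1/6$ and $Q+2k+3\le\eta p$. Every player wins with probability at most
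$$(8\delta)^{(1-3\eta)kp}\;\eta^{-Q(k+a+2Q)/2}.$$

The exponent of $\delta$ is almost $kp$, the number of entries to be guessed. This is what fixes the exchange rate.

### 4.2 Main Result: A Lower Bound for Every Memory Budget

**Theorem 4.2.** Suppose $\kappa\ge18$, $C_f\ge\sqrt{L_f\Delta}$, $T_\epsilon\ge C$, $m\ge C\ln^3(\kappa T_\epsilon)$ and $n\ge2m$. Let $\bar\kappa=\min\{\kappa,n/m\}$. For every $S$,
$$N_\epsilon(S)\ \ge\ c\left(T_\epsilon+\frac{2^{-b}\sqrt{\bar\kappa}}{\ln(b+6)}\,T_\epsilon+\sqrt{\bar\kappa}\,\min\{m,T_\epsilon\}\right).$$

The three terms count outer steps, repeated inner solves, and the cost of learning $W$ once. For $b=O(1)$, the bound $\Omega(\kappa^{5/2}\epsilon^{-2})$ already holds in total dimension $O(\kappa\ln^3(\kappa T_\epsilon))$.

### 4.3 Proof Outline for the Lower Bound

The instance is a smooth binary counter. Each increment requires one column of $M$, and the columns are requested cyclically. Theorem 4.1 and Lemmas 1–5 are proved in Appendix B.

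**The construction.** Fix $T=2^J$, a block size $d_0$ and a length $R\ge1$. Put $m'=m-Jd_0$ and $p=n-m$, and fix $k\le m'$ and a positive definite $p\times p$ matrix $M$. Write
$$y=(z,w)\in\mathbb R^m\times\mathbb R^p,\qquad z=(\xi_1,\dots,\xi_J,\zeta)\in(\mathbb R^{d_0})^J\times\mathbb R^{m'}.$$
We identify $\mathbb R^{m'}$ with the first $m'$ coordinates of $\mathbb R^p$.

A dyadic interval $I\subseteq[T]$ of size $2^j$ has *level* $j$. If $j\ge1$, it has a left half $I^-$, a right half $I^+$ and a *midpoint* $\max I^-$. Each $t\in[T-1]$ is the midpoint of exactly one interval, whose level we call $j(t)$. Let $i(t)\in[k]$ be congruent to $t$ modulo $k$.

Draw independent uniform unit vectors $u_1,\dots,u_{T-1}\in\mathbb R^{d_0}$, called *keys*. Let $h(v)=\sqrt{1+\|v\|^2}$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
$$\ell_j=R(3/2)^j,\qquad D_0=7R,\qquad D_j=2D_{j-1}+4\ell_j.$$
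Define scores, ramps and gates by
$$s_t=2\langle u_t,\xi_{j(t)}\rangle-h(\xi_{j(t)}),\qquad \varphi_j(s)=\int_0^s\psi(\sigma)\,\psi(3\ell_j+1-\sigma)\,d\sigma,$$
$$\chi_i(w)=\psi\big(2-128\|w-RMe_i\|^2\big).$$

For the leaves, let $P_{\{T\}}=0$ and, for $t<T$,
$$P_{\{t\}}=R+h(\zeta)-h(\zeta-Re_{i(t)})+\tfrac12\chi_{i(t)}(w)\big[5+h(\xi_{j(t)})-h(\xi_{j(t)}-5u_t)\big].$$
For an interval $I$ of level $j\ge1$ with midpoint $t$, put $\alpha=\psi(s_t/\ell_j-1)$, $\beta=\psi(s_t/\ell_j-2)$ and
$$P_I=(1-\alpha)P_{I^-}+\alpha D_{j-1}+\beta P_{I^+}+\varphi_j(s_t).\tag{2}$$
Finally, let
$$\bar f(z,w)=h(\zeta)+\tfrac12\sum_{j=1}^Jh(\xi_j)-P_{[T]}.$$

Leaf $t$ pulls $\zeta$ to $Re_{i(t)}$, and it reveals $u_t$ only when $w/R$ approximates $Me_{i(t)}$ within $1/(8R)$. Doubling $R$ thus demands one more bit per entry. It also doubles the part of the gap $\Delta$ that each leaf uses.

With $\bar L$ from Lemma 2, $\nu=\kappa/20$ and $\lambda=240\bar L\epsilon/(\nu L_f)$, the instance is
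$$f(x;y)=\frac{L_f\lambda^2}{\bar L}\bar f(y/\lambda),\qquad g(x;y)=\frac\mu2\|z\|^2+\frac{9\mu}2w^\top M^{-1}w-\nu\mu\big(\langle z,x\rangle+9\langle w,x_\zeta\rangle\big),\tag{3}$$
where $x_\zeta$ denotes the last $m'$ coordinates of $x$.

**Validation of the instance.**

**Lemma 2.** There is a numerical constant $\bar L\ge1$ such that $\bar f$ is $\bar L$-smooth, $\|\nabla\bar f\|^2\le\bar LT$, and $\bar f(0)-\inf\bar f\le19RT$.

Suppose that
$$\tfrac{18}\kappa I\preceq M\preceq9I,\qquad RT\le c_1T_\epsilon,\quad\text{where } c_1=(19\cdot4800^2\bar L)^{-1}.\tag{4}$$
Then $\mu I\preceq A\preceq\frac12L_gI$ and $\|B\|\le\sqrt{82}\,\nu\mu\le\frac12L_g$, so $g$ is admissible. The gap is at most $19RTL_f\lambda^2/\bar L\le\Delta$. Also $\|\nabla f\|^2\le L_f^2\lambda^2T/\bar L\le L_f\Delta$. Hence (3) belongs to the class.

**The hyper-objective.** We have $y^*(x)=(\nu x,\nu Mx_\zeta)$. Therefore
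$$H(x)=\frac{L_f\lambda^2}{\bar L}F(\nu x/\lambda),\qquad F(z):=\bar f(z,M\zeta).$$

**Lemma 3.** If $\|M\|\le9$ and $s_{T-1}(z)\le0$, then $\|\nabla F(z)\|\ge1/120$. In particular, $\|\nabla H(x)\|\ge2\epsilon$ whenever $s_{T-1}(\nu x/\lambda)\le0$.

**Progress of an algorithm.** A query *hits* column $i$ if $\|w/\lambda-RMe_i\|\le1/8$. Define a counter $\tau$ that starts at $1$. While $\tau<T$, it increases by one after each query that hits column $i(\tau)$.

**Lemma 4.** Fix $M$, and let $\hat x$ be the output after $N$ calls. The probability that $\tau<T$ at the end and $s_{T-1}(\nu\hat x/\lambda)>0$ is at most $(N+1)Te^{-d_0/8}$.

Split the run into consecutive windows of $Q$ calls. A window is *full* if its queries hit all $k$ columns.

**Lemma 5.** Draw $M$ from (1), and suppose $\eta\le1/6$ and $Q+2k+3\le\eta p$. A given window is full with probability at most
$$2^S\,Q^k\,R^{-(1-3\eta)kp}\,\eta^{-Q(k+a+2Q)/2}.$$
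For the first window, the factor $2^S$ can be omitted.

**Proof of Theorem 4.2.** We prove each term separately. In each case $T$ is the largest power of two with $RT\le c_1T_\epsilon$, and $d_0=\lceil8\ln(20\kappa T_\epsilon^2)\rceil$. The hypothesis on $m$ gives $Jd_0\le m/(6+\log_2\kappa)$.

All runs below have $N+1\le\kappa T_\epsilon$, so the bound in Lemma 4 is at most $1/20$. Condition (4) will hold with probability at least $0.9$. By Lemmas 3 and 4, a successful algorithm must then bring the counter to $T$ with probability at least $0.9\cdot\frac23-\frac1{20}>\frac12$.

*First term.* Take $M=I$ and $R=k=1$. The counter needs $T-1\ge cT_\epsilon$ calls to reach $T$.

Now let $r=\sqrt{\bar\kappa}/30$. We may assume $r\ge1$, since otherwise the first term dominates. Draw $M$ from (1) with $a=\lceil p/r\rceil$. As $p\ge n/2\ge450r^2m$, Lemma 1 gives (4) with probability at least $0.9$.

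*Second term.* Take
$$R=2^{b+22},\qquad \eta=\frac1{b+6},\qquad k=m',\qquad Q=\Big\lfloor\frac{kr}{\ln(1/\eta)}\Big\rfloor.$$
If $2^b>r$, the first term dominates the second. If $c_1T_\epsilon/R<4m$, the third term does. So assume that neither holds. Then $T\ge2m$ and $\eta\ge1/(6r)$. Moreover,
$$k\ge(1-\eta)m,\qquad p\ge(1-\eta)n,\qquad Q+2k+3\le6mr\le\eta p.$$
It follows that $S\le(1-\eta)^{-2}bkp\le(1+3\eta)bkp$. Since $Q\le kr$ and $a\le2p/r$,
$$k\ln Q+\tfrac12Q\ln(1/\eta)(k+a+2Q)\le k^2r+\tfrac32k^2r^2+kp\le2kp.$$
The base-2 logarithm of the bound in Lemma 5 is therefore at most
$$kp\big[(1+3\eta)b-(1-3\eta)(b+22)+3\big]\le kp\,[6\eta b-11+3]\le-2kp.$$

With probability at least $1-T4^{-kp}\ge0.9$, none of the first $\lfloor(T-1)/k\rfloor$ windows is full. A window that is not full advances the counter by at most $k-1$, because $k$ consecutive values of $i(t)$ cover $[k]$. The counter thus stays below $T$, and
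$$N_\epsilon(S)\ge\Big\lfloor\frac{T-1}k\Big\rfloor Q\ge\frac{Tr}{8\ln(b+6)}\ge c\,\frac{2^{-b}\sqrt{\bar\kappa}}{\ln(b+6)}T_\epsilon.$$

*Third term.* Take $R=2^{22}$, $\eta=1/6$, $k=\min\{m',T-1\}$ and $Q=\lfloor kr/\ln6\rfloor$. The same estimate, without the factor $2^S$, shows that the first window is full with probability at most $4^{-kp}$. Otherwise the counter is below $T$ after $Q\ge c\sqrt{\bar\kappa}\min\{m,T_\epsilon\}$ calls. ∎

## 5 Upper Bounds under Limited Memory

### 5.1 Auxiliary Tools and the Algorithm

One oracle call gives $Av$ and $B^\top v$, and another gives $Bx$. We solve linear systems by Chebyshev iteration, which stores $O(1)$ vectors. In $s$ steps it multiplies the norms of both the error and the residual by at most $2e^{-2s/\sqrt\kappa}$ (Saad, 2003, Section 12.3).

The algorithm uses an integer $K\ge1$ and a stored matrix $\widehat W$ with $\|\widehat W-W\|\le\kappa/K$. It maintains vectors $x,y,v$. Write
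$$\varrho=\nabla_yf(x;y)-Av,\qquad\gamma=\epsilon/(80\kappa^2L_f).$$
Start from $x=y=0$, compute $v$ with $\|\varrho\|\le\kappa L_f\gamma/2$, and repeat:

1. Form $G=\nabla_xf(x;y)+B^\top v+\widehat W^\top\varrho$. If $\|G\|\le\epsilon/2$, return $x$.
2. With $d=-\gamma G/\|G\|$, set $x\leftarrow x+d$ and $y\leftarrow y+\widehat Wd$.
3. After every $K$th step, reduce the error of $y$ in $Ay=Bx$ tenfold. Then reduce the residual of $v$ in $Av=\nabla_yf(x;y)$ tenfold.

### 5.2 Main Result: A Matching Upper Bound

**Theorem 5.1.** Let $\kappa\ge2$, $T_\epsilon\ge1$ and $\Lambda=\ln\big(2n\kappa T_\epsilon(1+C_f/\epsilon)\big)$. If $\Lambda\le m\le n$ and $S\ge Cn\Lambda$, then
$$N_\epsilon(S)\le C\Big(T_\epsilon+2^{-b}\sqrt\kappa\,T_\epsilon+\Lambda\sqrt\kappa\,\min\{m,T_\epsilon\}\Big).$$

The proof is in Appendix C. The condition on $S$ asks only for room to hold a few vectors.

Suppose that both theorems apply, $n\ge\kappa m$, and $T_\epsilon\ge\Lambda m\sqrt\kappa$. Then
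$$c\Big(1+\frac{2^{-b}\sqrt\kappa}{\ln(b+6)}\Big)\ \le\ \frac{N_\epsilon(S)}{T_\epsilon}\ \le\ C\big(1+2^{-b}\sqrt\kappa\big).$$
The second summand matters only for $b\le\frac12\log_2\kappa$, so the two sides differ by a factor $O(\log\log\kappa)$. This gives the implications stated in the introduction.

## 6 Conclusion

When the lower level is quadratic and has many more variables than the upper level, the cost of the inner loop is governed by the number of stored bits per Jacobian entry. Rounding the Jacobian is an essentially optimal use of those bits. In the worst case, no preconditioner, sketch or recycling scheme of the same size gains more than a factor $O(\log\log\kappa)$ over it.

# Appendix

## A Discussion of Future Work

Our bounds do not match when $n\ll\kappa m$. For example, let $m=n=d$ and $Cd\ln^3(\kappa T_\epsilon)\le S\le d^2/2$. Applying Theorem 4.2 to instances that use only $\lfloor S/d\rfloor$ upper-level coordinates gives $\Omega(T_\epsilon\min\{\sqrt\kappa,d/\sqrt S\})$, and we do not know whether this is tight. We also leave open whether the factor $\ln(b+6)$ can be removed, and what the tradeoff is for nonquadratic lower levels or stochastic oracles.

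## B Proofs for the Lower Bound

### B.1 Proof of Lemma 1

With probability at least $1-2e^{-t^2/2}$, the singular values of a $p\times(p+a)$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{p+a}$ (Davidson and Szarek, 2001, Theorem II.13). Since $p/r\le a\le p$, we have $\sqrt{p+a}-\sqrt p\ge\sqrt p/(3r)$. Taking $t=\sqrt p/(6r)$ places them in $[\sqrt p/(6r),3\sqrt p]$. ∎

### B.2 An Auxiliary Lemma

For a unit vector $q$, write $\Sigma/q=\Sigma-\Sigma qq^\top\Sigma/(q^\top\Sigma q)$. This operator is supported on $q^\perp$.

**Lemma 6.** Let $\Sigma\sim\mathcal W(E,a)$ with $d=\dim E\ge2$.

(a) For a fixed unit vector $q$, we have $\Sigma q=\sigma q+\sqrt\sigma\,Z$. Here $\sigma\sim\chi^2_{d+a}$, $Z$ is standard Gaussian in $q^\perp$, and $\Sigma/q\sim\mathcal W(q^\perp,a)$. These three are independent.

(b) For a fixed unit vector $v$, let $q=\Sigma^{-1}v/\|\Sigma^{-1}v\|$. Then $q$ has density proportional to $\langle q,v\rangle_+^{a+1}$ on the sphere. Given $\Sigma^{-1}v$, we have $\Sigma/q\sim\mathcal W(q^\perp,a+2)$.

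*Proof.* Part (a) is the partitioned Wishart theorem (Muirhead, 1982, Theorem 3.2.10).

For (b), take $v=e_1$. The density of $\Sigma$ is proportional to $\det(\Sigma)^{(a-1)/2}e^{-\operatorname{tr}\Sigma/2}$. Write uniquely
$$\Sigma=\sigma e_1e_1^\top+VDV^\top,\qquad V=\begin{pmatrix}-t^\top\\ I\end{pmatrix},\qquad\sigma>0,\quad t\in\mathbb R^{d-1},\quad D\succ0.$$
This change of variables has Jacobian $\det D$, and $\det\Sigma=\sigma\det D$. Also $\Sigma^{-1}e_1=(1,t)/\sigma$ and $\Sigma/q=VDV^\top$.

Let $\Gamma=V^\top V=I+tt^\top$. In the orthonormal basis $V\Gamma^{-1/2}$ of $q^\perp$, the operator $\Sigma/q$ has matrix $D'=\Gamma^{1/2}D\Gamma^{1/2}$. The map $D\mapsto D'$ has Jacobian $(1+\|t\|^2)^{d/2}$. So the density of $(\sigma,t,D')$ is proportional to
$$\sigma^{(a-1)/2}e^{-\sigma/2}\cdot(1+\|t\|^2)^{-(d+a+1)/2}\cdot\det(D')^{(a+1)/2}e^{-\operatorname{tr}D'/2}.$$
The last factor gives the conditional law. The uniform measure on the hemisphere has density proportional to $(1+\|t\|^2)^{-d/2}$ in the coordinates $t$, and $q_1=(1+\|t\|^2)^{-1/2}$. This gives the law of $q$. ∎

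### B.3 Proof of Theorem 4.1

We may assume that the player is deterministic.

**The posterior.** We claim that the history always determines a subspace $E$ and a symmetric matrix $\Sigma_0$ of rank $p-\dim E$ such that, conditionally,
$$\Sigma_1:=\Sigma-\Sigma_0\sim\mathcal W(E,a').$$
Here $a'-a$ is at most twice the number of products so far. Initially $E=\mathbb R^p$ and $\Sigma_0=0$. Since $\Sigma$ is invertible, $\mathbb R^p=\operatorname{range}(\Sigma_0)\oplus E$.

For a product, decompose $v=v_0+v_1$ along this direct sum. The vector $o=\Sigma^{-1}v$ is the unique solution of
$$\Sigma_0o=v_0,\qquad\Pi_Eo=\Sigma_1^{-1}v_1,$$
where $\Sigma_1$ is inverted on $E$. So the answer carries exactly the information in $\Sigma_1^{-1}v_1$. If $v_1=0$, nothing changes. Otherwise Lemma 6(b) applies, with $q$ the direction of $\Sigma_1^{-1}v_1$.

For a guess, the answer carries exactly the information in $\Sigma_1\Pi_Ee_i$. Lemma 6(a) applies, with $q$ the direction of $\Pi_Ee_i$.

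In both cases $q$ and $\Sigma_1q$ become known. Replace $E$ by $E\cap q^\perp$ and $\Sigma_1$ by $\Sigma_1/q$, moving the known rank-one term into $\Sigma_0$. This proves the claim. Throughout, $d=\dim E\ge p-Q-k$.

**The potential.** Let $\Phi$ be the Gram determinant of the vectors $\Pi_Ee_i$ over the unused indices $i$. It equals $1$ at the start and after the last guess. The updates below show that it stays positive almost surely. Let $\Phi'$ be its value after the next move, and put $\theta=\lfloor(1-2\eta)p/2\rfloor$. Then $2\theta\ge(1-3\eta)p\ge p/2$.

*Products.* Suppose $v_1\ne0$. Let $U_0$ be the span of the vectors defining $\Phi$. Choose a subspace $U\subseteq E$ of dimension $k+1$ that contains $U_0$ and $v_1$. By the matrix determinant lemma,
$$\Phi'/\Phi=1-\|\Pi_{U_0}q\|^2\ge1-X,\qquad X:=\|\Pi_Uq\|^2.$$
For uniform $q$, the variable $X$ is $\mathrm{Beta}(\frac{k+1}2,\frac{d-k-1}2)$ and independent of the direction of $\Pi_Uq$. The density in Lemma 6(b) is $X^{(a'+1)/2}$ times a function of that direction. Hence $X\sim\mathrm{Beta}(\alpha,\beta)$ with
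$$\alpha=\frac{k+a'+2}2\le\frac{k+a+2Q}2,\qquad\beta=\frac{d-k-1}2.$$
The hypothesis gives $(1-\eta)p/2\le\beta-1\le p/2$, so $\beta-1-\theta\ge\eta p/2$. Therefore
$$\mathbb E(\Phi'/\Phi)^{-\theta}\le\prod_{l=1}^\theta\Big(1+\frac\alpha{\beta-l}\Big)\le\Big(\frac{\beta-1}{\beta-1-\theta}\Big)^\alpha\le\eta^{-(k+a+2Q)/2}.\tag{5}$$

*Guesses.* Let $\rho=\|\Pi_Ee_i\|$, so that $\Phi=\rho^2\Phi'$. By Lemma 6(a), a correct guess requires $\rho\sqrt\sigma Z$ to lie in a prescribed ball of radius $\delta p$.

A standard Gaussian in dimension $d-1$ lies in a given ball of radius $t$ with probability at most $(et^2/(d-1))^{(d-1)/2}$. This follows by multiplying the volume of the ball by the maximal density. We have $d-1\ge(1-\eta)p\ge\max\{2\theta+1,5p/6\}$, and so
$$\mathbb E\sigma^{-\theta}=\prod_{l=1}^\theta(d+a'-2l)^{-1}\le(2^\theta\theta!)^{-1}\le(2e/p)^\theta.$$
Using $\min\{1,t^{(d-1)/2}\}\le t^\theta$, we obtain
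$$\Pr[\text{correct}]\le\mathbb E\Big(\frac{e\delta^2p^2}{\rho^2\sigma(d-1)}\Big)^\theta\le(8\delta/\rho)^{2\theta}.$$
Consequently,
$$\mathbb E\big[\mathbf 1\{\text{correct}\}(\Phi'/\Phi)^{-\theta}\big]\le(8\delta)^{2\theta}.\tag{6}$$

**Conclusion.** After $n_1$ products and $n_2$ guesses, consider
$$\mathbf 1\{\text{all guesses so far are correct}\}\;\Phi^{-\theta}\,\eta^{n_1(k+a+2Q)/2}\,(8\delta)^{-2\theta n_2}.$$
By (5) and (6), this is a nonnegative supermartingale starting at $1$. On a win, $\Phi=1$, $n_1\le Q$ and $n_2=k$. Markov's inequality and $2\theta\ge(1-3\eta)p$ finish the proof. ∎

### B.4 Proof of Lemma 2

The function $h$ is convex and 1-Lipschitz, and $\|\nabla^2h\|\le1/h$. So each leaf takes values in $[0,7R]$ and has first and second derivatives bounded by $C$.

Since $0\le\varphi_j\le4\ell_j$, induction in (2) gives $0\le P_I\le D_j\le19R\,2^j$ at level $j$. The other terms of $\bar f$ are minimized at $0$, which proves the bound on the gap.

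Next, $\|\nabla s_t\|\le3$ and $s_t\le h(\xi_{j(t)})$, so $\|\nabla^2s_t\|\le1/\max\{1,s_t\}$. The weights $\alpha,\beta$ in (2) vary only where $s_t\ge\ell_j$. Their gradients are therefore at most $C/\ell_j$ and their Hessians at most $C/\ell_j^2$. Also $(1-\alpha)+\beta\le1$. Thus
$$\|\nabla P_I\|\le\max_\pm\|\nabla P_{I^\pm}\|+CD_{j-1}/\ell_j+C,$$
which gives $\|\nabla P_I\|\le C(4/3)^j$.

For a direction $v$ with component $v_j$ in the block $\xi_j$, the product rule now gives
$$|v^\top\nabla^2P_I\,v|\le\max_\pm|v^\top\nabla^2P_{I^\pm}v|+C(8/9)^j\|v\|^2+C\|v_j\|^2.$$
The last term comes from the ramp. Summing over levels yields $\|\nabla^2P_{[T]}\|\le C$.

The other terms of $\bar f$ have a block-diagonal Hessian of norm at most $1$ and a gradient of norm at most $\sqrt{J+1}$. Since $(4/3)^J\le\sqrt T$, the lemma follows. ∎

### B.5 Proof of Lemma 3

Descend from $[T]$. At an interval of level $j$ with midpoint $t$, go left if $s_t<1$, go right if $s_t>3\ell_j$, and otherwise stop. Let $I$ be the interval reached. Near $z$, the function $P_{[T]}$ equals $P_I$ plus a constant plus the ramps of the ancestors of $I$.

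*Case 1: $I$ has level $j\ge1$ and midpoint $t$.* The ancestors' ramps do not involve $\xi_j$. The functions $P_{I^\pm}$ involve $\xi_j$ only through leaf $t$, whose coefficient in $P_I$ lies in $[0,1]$. Hence
$$\nabla_{\xi_j}F=\tfrac12\big[(1-\omega)\nabla h(\xi_j)+\omega\nabla h(\xi_j-5u_t)\big]-\omega'\nabla s_t$$
for some $\omega\in[0,1]$, where
$$\omega'=\varphi_j'(s_t)+(D_{j-1}-P_{I^-})\frac{d\alpha}{ds_t}+P_{I^+}\frac{d\beta}{ds_t}\ge1.$$
Since $\|\nabla s_t\|=\|2u_t-\nabla h(\xi_j)\|\ge1$, the gradient has norm at least $1/2$.

*Case 2: $I=\{t\}$.* Reaching leaf $T$ requires $s_{T-1}>0$, so $t<T$. Write $i=i(t)$ and $j=j(t)$. As a function of $\zeta$, up to a constant, $F$ equals
$$h(\zeta-Re_i)-\omega\chi_i(M\zeta)\qquad\text{with }\omega\ge0.$$
Both summands are nondecreasing along rays from $Re_i$. If $\|\zeta-Re_i\|\ge1/110$, the radial derivative is at least $1/120$.

Otherwise $128\|M(\zeta-Re_i)\|^2\le1$, so $\chi_i(M\zeta)=1$. The level-$j$ ancestor has midpoint $t$, and the descent went left there, so $s_t<1$. As a function of $\xi_j$, locally and up to a constant, $F$ equals
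$$\tfrac12h(\xi_j-5u_t)-\varphi_j(s_t).$$
The score $s_t$ is concave and 3-Lipschitz, and it exceeds $4$ at $5u_t$. Hence $\|\xi_j-5u_t\|\ge1$, and $s_t$ has a nonnegative derivative in the direction from $\xi_j$ to $5u_t$. The derivative of $F$ in that direction is at most $-1/(2\sqrt2)$. ∎

### B.6 Proof of Lemma 4

Let $\bar f_t$ be obtained by replacing (2) with $P_I=P_{I^-}$ at every interval whose midpoint is at least $t$. If $s_{t'}<0$ at a point for all $t'\ge t$, then $\bar f=\bar f_t$ near that point.

A leaf $t'>t$ lies in the right half of the interval with midpoint $t'-1$, so it does not occur in $\bar f_t$. Thus $\bar f_t$ involves only the keys with index at most $t$. It involves $u_t$ only in a term multiplied by $\chi_{i(t)}$. The function $g$ involves no keys.

Fix the seed. Consider a modified run in which each query is answered with $\bar f_\tau$ in place of $\bar f$. An answer depends on $u_\tau$ only if the query hits column $i(\tau)$, in which case the counter advances. By induction, given the history and $u_1,\dots,u_{\tau-1}$, the remaining keys are independent and uniform.

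The inequality $s_{t'}\ge0$ requires $\langle u_{t'},\xi_{j(t')}\rangle>\|\xi_{j(t')}\|/2$. For a uniform key this has probability at most $e^{-d_0/8}$ (Ball, 1997, Lemma 2.2). So, except with probability $(N+1)Te^{-d_0/8}$, every rescaled query and the rescaled output satisfy $s_{t'}<0$ for all $t'\ge\tau$.

On this event the modified run coincides with the true run, and $\tau<T$ at the end implies $s_{T-1}<0$ at the output. ∎

### B.7 Proof of Lemma 5

Fix the keys and the seed. For each memory state and each schedule $(q_1,\dots,q_k)\in[Q]^k$, we define a player of the column game with $\delta=1/(8R)$. It simulates the window from that state, and handles the $q$th query as follows.

1. For each $i$ with $q_i=q$, it guesses $w/(\lambda R)$ and receives $Me_i$.
2. It answers for $f$ using the received columns, with all other gates set to zero.
3. It answers for $g$ using the single product $M^{-1}w$.

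Suppose the true window is full. Take the player defined by the true state at the start of the window and the true times of first hits within it. The function $f$ depends on $M$ only through the gates, and a gate vanishes near any query that does not hit its column. This player therefore reproduces the true window and wins.

There are $2^SQ^k$ players, and the collection does not depend on $M$. Theorem 4.1 and a union bound give the claim. The first window has only one possible starting state. ∎

## C Proof of Theorem 5.1

**Convergence.** We first assume exact arithmetic. Call $K$ consecutive steps an *epoch*. We claim that each epoch starts with
$$\|y-Wx\|\le\kappa\gamma,\qquad\|\varrho\|\le K\kappa L_f\gamma.\tag{7}$$
This holds initially. A step changes $y-Wx$ by at most $\kappa\gamma/K$. It moves $(x,y)$ by at most $3\kappa\gamma$, so it changes $\varrho$ by at most $3\kappa L_f\gamma$. Throughout the epoch,
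$$\|y-Wx\|\le2\kappa\gamma,\qquad\|\varrho\|\le4K\kappa L_f\gamma.$$
The first solve in step 3 moves $y$ by at most $3\kappa\gamma$, which leaves $\|\varrho\|\le7K\kappa L_f\gamma$. The two tenfold reductions thus restore (7) with a constant factor to spare.

Since $B^\top v=W^\top Av$,
$$G=\nabla_xf(x;y)+W^\top\nabla_yf(x;y)+(\widehat W-W)^\top\varrho.$$
It follows that
$$\|G-\nabla H(x)\|\le2\kappa L_f\|y-Wx\|+\frac\kappa K\|\varrho\|\le8\kappa^2L_f\gamma=\frac\epsilon{10}.$$
A returned point is therefore $\epsilon$-stationary. Every other step decreases $H$ by at least $0.4\gamma\epsilon-2\kappa^2L_f\gamma^2>\gamma\epsilon/3$, so there are at most $240T_\epsilon$ such steps. Including initialization, the number of calls is
$$O\big(T_\epsilon+\sqrt\kappa\,T_\epsilon/K+\sqrt\kappa\,\Lambda\big).\tag{8}$$

**Working memory.** Rescale $f$, $g$ and the variables so that $L_f=L_g=\epsilon=1$. We will choose $K\le T_\epsilon$. The step bound and the invariants show that $x,y,v,\varrho$ have norm $e^{O(\Lambda)}$. So do $G$ and $\nabla_xf$, because $\|\nabla H\|^2\le8\kappa^2\Delta$ along the descent. The Chebyshev iterates are bounded in the same way, since their errors never exceed the initial error.

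The Chebyshev errors, multiplied by an increasing sequence of scalars, obey $E_{s+1}=2XE_s-E_{s-1}$ with $X$ symmetric and $\|X\|\le1$. A perturbation therefore grows by a factor at most $s+1$ over $s$ steps.

Now round every stored coordinate to a multiple of $e^{-C\Lambda}$. For large $C$, the total perturbation within an epoch or a solve is smaller than the slack in (7), in the stopping test and in the descent inequality. So the analysis holds with $O(n\Lambda)$ bits of working memory.

**Storing the Jacobian.** Compute the columns $A^{-1}Be_i$ one at a time, each to accuracy $\kappa/(2K\sqrt m)$. This takes $O(m\sqrt\kappa\Lambda)$ calls in total. As each column is obtained, round its entries independently and without bias to adjacent multiples of $\upsilon=c\kappa/(K\sqrt n)$.

The rounding errors are independent, centered and bounded by $\upsilon$. For $m\le n$, an $n\times m$ matrix with such entries has norm at most $C\upsilon\sqrt n$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.4.5). For small $c$, this gives $\|\widehat W-W\|\le\kappa/K$.

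Each stored column is a point of $\upsilon\mathbb Z^n$ of norm at most $2\kappa$. The cubes of side $\upsilon$ around these points lie in the ball of radius $3\kappa$, whose volume is at most $(3\kappa\sqrt{2\pi e/n})^n$. There are therefore at most $(CK)^n$ possible columns. Since $\Lambda\le m$, the total memory is at most $mn(\log_2K+C_1)$ bits for a numerical constant $C_1$.

**Choice of $K$.** If $b\ge C_1$ and $m\le T_\epsilon$, take $K=\lfloor\min\{2^{b-C_1},T_\epsilon\}\rfloor$ and add the cost of computing $\widehat W$ to (8). Otherwise take $K=1$ and $\widehat W=0$, which needs only the working memory. In both cases the number of calls satisfies the stated bound. ∎
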